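# Resolution limits and learning curves for regression onto random functional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Latent Metric Model, a covariate vector consists of $p$ random functions evaluated at a hidden location and observed with noise of variance $\sigma_x^2$. We ask how finely $n$ such vectors reveal the hidden locations. For every Gaussian model with constant variance, we show that two locations cannot be reliably distinguished if they lie within $\sigma_x/\sqrt p$ of each other in the kernel metric shrunk by the ridge penalty $\sigma_x^2/n$. For stationary kernels with power-law spectrum, apart from two critical exponents, a polynomial-time recursion of local principal component analyses attains this limit without observing any location. This determines the learning curve of the Gaussian Process Latent Variable model up to constants, simultaneously in $n$, $p$ and both noise levels, for targets of smoothness at most one. Linear predictors can fall short of it by a power of $p$. On an arbitrary doubling latent space, under slightly more than four moments, the same recursion is optimal in the worst case over kernels.

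## 1 Introduction

The Latent Metric Model (LMM) of Whiteley, Gray and Rubin-Delanchy [20] explains low-dimensional structure in high-dimensional data by treating each feature as a noisy evaluation of a random function on a hidden metric space. It includes the Gaussian Process Latent Variable model [12]. Jones and Whiteley [8] studied prediction under this model. They showed that, for large $p$, linear least squares behaves like kernel ridge regression on the hidden locations, with covariate noise supplying the penalty $\sigma_x^2/n$. Their rates for the ridge-less estimator require $p/n^2\to\infty$. This leaves open how much is lost, by any method, because the locations are hidden.

The existing general guarantees for the LMM rest on pairwise inner products, which determine squared latent distances up to errors of roughly $p^{-1/2}$ [16, 20]. Sharper results use more structure. Spectral methods for nearest neighbours [1, 9] and for prediction [2] assume that the signal lies in a low-dimensional subspace, and denoising methods such as [4, 17] assume a smooth manifold. Feng [5] combines nearest-neighbour matching with local principal components, and attains nonparametric rates for smooth nonlinear factor models. These approaches do not cover rough random functions, whose feature manifold has no tangent spaces.

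Without such structure, computation can be an obstacle. Even, Giraud and Verzelen [3] give evidence of a gap between what is possible and what is efficiently achievable for mixtures with many components. Huang, Jiradilok and Mossel [7] suggest a gap for denoising observed pairwise distances beyond the Riemannian setting.

Our aim is to find the resolution limit of the LMM and to attain it efficiently. The penalty $\sigma_x^2/n$, which in [8] describes one estimator, turns out to constrain all estimators. Write $(\lambda_j,u_j)$ for the eigenpairs of the kernel of the model, and define
$$
\rho_\star(z,z')^2=\sum_{j}\frac{\lambda_j^2}{\lambda_j+\sigma_x^2/n}\,\bigl(u_j(z)-u_j(z')\bigr)^2. \tag{1}
$$
We show that $\rho_\star\asymp\sigma_x/\sqrt p$ is a barrier for every Gaussian model with constant variance, even if the training locations are revealed. For power-law kernels we reach this barrier with no locations revealed.

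The procedure searches from coarse to fine scales, as in nearest-neighbour search on growth-restricted metrics [10]. It uses local singular value decompositions at many scales, as in [13], and holds out columns to separate selection from estimation, as in [5]. The new step is that the neighbours found at one scale are used to denoise distances at the next, by undoing the implicit ridge penalty locally. This requires neither an eigenvalue gap nor local flatness.

The article is organised as follows.

- Section 2 gives the model and assumptions.
- Section 3 states the lower bound (Theorem 1), defines the procedure, and gives its guarantees for doubling spaces (Theorem 2) and power-law kernels (Theorem 3).
- Section 4 derives learning curves (Theorems 4 and 5), compares them with linear regression, and states what is left open.
- Appendix A contains the proofs.

## 2 Model and assumptions

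### 2.1 Regression with observed locations

Let $z_0,z_1,\dots,z_n$ be i.i.d. with law $\mu$ on a compact metric space $\mathcal Z$. The index $0$ denotes the test point. The responses are $y_i=g(z_i)+\zeta_i$ for $1\le i\le n$, with independent errors $\zeta_i\sim N(0,\sigma_y^2)$. The *risk* of a prediction $\hat y$ is $\mathbb E|\hat y-g(z_0)|^2$.

For $s\in(0,1]$, let $\mathcal G_s$ be the set of functions that are bounded by $1$ and $s$-Hölder with constant $1$. Suppose that $g\in\mathcal G_s$, and that $\hat y$ averages the responses over a set $\mathcal N$ of $k$ indices chosen without looking at the responses. By Jensen's inequality its risk is at most
$$
\Bigl(\mathbb E\,\frac1k\sum_{i\in\mathcal N}\operatorname{dist}(z_i,z_0)^2\Bigr)^s+\frac{\sigma_y^2}{k}. \tag{2}
$$
Call $\mu$ *$d$-regular* if balls of radius $r\le1$ have mass comparable to $r^d$. If it is, and the locations are observed, nearest neighbours attain the optimal risk $\min(1,\varepsilon_{\rm obs})^{2s}$ (cf. [11]), where
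$$
\varepsilon_{\rm obs}=n^{-1/d}+(\sigma_y^2/n)^{1/(2s+d)}.
$$

### 2.2 The Latent Metric Model

In the LMM the locations are hidden, and we observe instead
$$
\mathbf x_i=\boldsymbol\psi(z_i)+\sigma_x\mathbf e_i\in\mathbb R^p,\qquad 0\le i\le n.
$$
Here $\boldsymbol\psi=(\psi_1,\dots,\psi_p)$ consists of jointly measurable random functions on $\mathcal Z$. The entries $e_{ij}$ are independent with mean $0$ and variance $1$. The functions, the locations and the two kinds of noise are mutually independent.

The *implicit kernel*, its feature map $\phi$, and the *kernel metric* $\rho$ are defined by
$$
f(z,z')=\frac1p\sum_{j=1}^p\mathbb E[\psi_j(z)\psi_j(z')]=\langle\phi(z),\phi(z')\rangle,\qquad \rho(z,z')=\|\phi(z)-\phi(z')\|.
$$
The pairs $(\lambda_j,u_j)$ in (1) are the eigenvalues and orthonormal eigenfunctions of $f$ in $L_2(\mu)$. We call the LMM *Gaussian* if the $\psi_j$ are i.i.d. centred Gaussian processes and the $e_{ij}$ are standard normal. This is the Gaussian Process Latent Variable model.

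### 2.3 Assumptions

Write $B(z,r)$ for the closed $\rho$-ball, and put $V_z(r)=\mu(B(z,r))$.

**A1.** The $\psi_j$ are independent, square integrable and mean-square continuous, and $\rho\le1$.

**A2.** There are $\kappa\ge1$ and $\varsigma\in(0,1)$ such that, for all $z,z'$,
$$
\frac1p\sum_{j=1}^p\mathbb E|\psi_j(z)-\psi_j(z')|^4\le\kappa\,\rho(z,z')^4,\qquad \max_{i,j}\mathbb E|e_{ij}|^{4+\varsigma}\le\kappa.
$$

**A3.** There is $D$ such that $V_z(2r)\le2^DV_z(r)$ for all $z$ and all $r>0$.

As in [8], the $\psi_j$ need not be centred or identically distributed. Every Gaussian LMM satisfies A2 with $\kappa=7$. The doubling condition A3 allows manifolds, fractals, hierarchical structures of the kind studied in [6], and spaces whose dimension varies with position.

### 2.4 Notation

We put
$$
\tau=\sigma_x/\sqrt p,\qquad \lambda=\sigma_x^2/n,\qquad r_\ell=2^{-\ell},\qquad \rho_i=\rho(z_i,z_0).
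$$
Positive constants $c,C$ may change from line to line. They never depend on $n,p,k,\sigma_x$ or $\sigma_y$, and $\asymp$ means equality up to such constants. For operators, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Main results about resolution

### 3.1 A limit for all procedures

Let $P_z$ be the joint law of $(z_i,\mathbf x_i,y_i)_{1\le i\le n}$ and $\mathbf x_0$, given $z_0=z$. Note that it includes the training locations.

**Theorem 1.** *In any Gaussian LMM with $\sup_zf(z,z)\le1\le\sigma_x$, for all $z,z'$ and all $g$,*
$$
\mathrm{KL}(P_z\,\|\,P_{z'})\le\frac{5p}{\sigma_x^2}\,\rho_\star(z,z')^2+\frac{p}{\sigma_x^4}\bigl(f(z,z)-f(z',z')\bigr)^2.
$$

The last term vanishes when the variance $f(z,z)$ is constant. In that case every test between two locations with $\rho_\star\le\tau$ has error probability bounded away from zero.

### 3.2 A recursive procedure

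The procedure takes a number $\sigma\ge\max(\sigma_x,1)$, a level $\ell_*\in\{0,1,\dots,\infty\}$, the constant $\kappa$, and three tuning constants: $\gamma\in(0,1)$, a rank $R$ and an odd integer $b$. It does not use the responses.

Its basic step estimates $\rho_i$ at a scale $r$. It uses a block $S$ of $q$ coordinates and a reference set $J\subseteq\{1,\dots,n\}\setminus\{i\}$ of size $m\ge R+2$. Let $\mathbf Y$ be the $m\times q$ matrix with rows $\mathbf x_{l,S}$, $l\in J$, centred by their mean. Let $(\hat\mu_t,\hat u_t)$ be the eigenpairs of $\mathbf G=q^{-1}\mathbf Y\mathbf Y^\top$ on $\mathbf 1^\perp$, in decreasing order. Set
$$
\hat a=q^{-1}\mathbf Y(\mathbf x_{i,S}-\mathbf x_{0,S}),\qquad 
\hat\rho^{\,2}=\sum_{t=1}^R\frac{(\hat u_t^\top\hat a)^2}{\hat\mu_t-\hat\mu_{R+1}+\gamma mr^2}. \tag{3}
$$
Subtracting $\hat\mu_{R+1}$ removes the implicit ridge that covariate noise adds to $\mathbf G$.

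Put $I_\ell=\{1,\dots,n\}$ for $\ell\le0$. For $\ell=0,1,\dots$, with $m_\ell=|I_{\ell-5}|-1$, proceed as follows.

1. Stop if $m_\ell<R+2$. Otherwise put $Q_\ell=\sigma^2/r_\ell^2+\sigma^4/(m_\ell r_\ell^4)$.
2. If $\ell<\ell_*$, stop when $Q_\ell>p/(32\kappa b)^2$, and otherwise put $q=\lceil(pQ_\ell)^{1/2}\rceil$. If $\ell=\ell_*$, put $q=\lfloor p/(8\kappa b)\rfloor$, and stop if this is zero.
3. Draw $b$ disjoint blocks of size $q$ uniformly from the unused coordinates. For each $i\in I_\ell$, let $\tilde\rho_i$ be the median of (3) over these blocks, with $J=I_{\ell-5}\setminus\{i\}$ and $r=r_\ell$.
4. If $\ell<\ell_*$, put $I_{\ell+1}=\{i\in I_\ell:\tilde\rho_i\le r_\ell/8\}$ and continue. If $\ell=\ell_*$, sort $I_\ell$ by increasing $\tilde\rho_i$ and stop.

Rank the indices by the number of steps they survive, longest first. Break ties by the final sort if there is one, and otherwise by index. Let $\mathcal N_k$ be the first $k$ indices.

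Since $Q_0\ge1$ and $Q_{\ell+1}\ge4Q_\ell$, there are $O(\log p)$ steps, and at most $p/(4\kappa)$ coordinates are used in total. Each step needs at most $bn$ singular value decompositions, so the running time is polynomial.

### 3.3 Recovery on doubling spaces

**Theorem 2.** *Assume A1–A3, take $\ell_*=\infty$, and fix $\alpha\ge2$. There are tuning constants and constants $L,C,c$, depending only on $\alpha,D,\kappa,\varsigma$, with the following property. If $z\in\mathcal Z$ and $h\in(0,1]$ satisfy*
$$
h^2\ge\frac{\sigma^2}{p}+\frac{\sigma^2}{\sqrt{p\,nV_z(h)}}, \tag{4}
$$
*then for every integer $1\le k\le nV_z(h)/L$,*
$$
\mathbb E\Bigl[\frac1k\sum_{i\in\mathcal N_k}\rho_i^\alpha\Bigm|z_0=z\Bigr]\le C\,\frac{nV_z(h)}{k}\,h^\alpha+C\int_h^1r^{\alpha-1}e^{-cnV_z(r)}\,\mathrm dr. \tag{5}
$$

For $k\asymp nV_z(h)$ the first term is of order $h^\alpha$. The integral accounts for balls that happen to contain few training points, and is $O(n^{-\alpha/d})$ if $\mu$ is $d$-regular. Compared with the accuracy $\sigma^2/\sqrt p$ of pairwise inner products, (4) gains the square root of the number of points in the ball.

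Condition (4) is sharp at every point of every geometry, in the following sense.

**Proposition 1.** *Let $\sigma_x\ge1$, and let $\bar\rho(z,z')=\|\bar\phi(z)-\bar\phi(z')\|\le1$ for a continuous map $\bar\phi$ into a Hilbert space. Write $\bar B$ for its balls. Let $r\le1$, and let $o_1,\dots,o_N$ be at pairwise $\bar\rho$-distance greater than $4r$. There is a Gaussian LMM with $\bar\rho/11\le\rho\le\bar\rho$ such that, for each $a$ and all $z,z'\in\bar B(o_a,r)$,*
$$
\mathrm{KL}(P_z\,\|\,P_{z'})\le\min\Bigl\{\frac{pr^2}{\sigma_x^2},\ \frac{pr^4\,[1+n\mu(\bar B(o_a,2r))]}{\sigma_x^4}\Bigr\}.
$$

For comparison, put $K=1/V_z(h)$ and $\Delta^2=ph^2/\sigma^2$. Then (4) reads $\Delta^2\ge1+\sqrt{pK/n}$. For $K$ clusters with unstructured centres and $p\ge n$, low-degree polynomials need $\Delta^2$ of order $\min(\sqrt{pK^2/n},\sqrt p)$, up to logarithms [3]. Under A3 the corresponding gap is absent.

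### 3.4 Attaining the limit for power-law kernels

A particular kernel may allow finer resolution than (4), and Theorem 1 predicts how much finer. Let $\mathcal Z=(\mathbb R/\mathbb Z)^d$ with uniform $\mu$. Write $|\cdot|$ for the maximum norm, both on $\mathcal Z$ and on $\mathbb Z^d$. We say that a centred Gaussian process has *smoothness* $\nu>0$ if its covariance is
$$
\sum_{\xi\in\mathbb Z^d}\lambda_\xi\cos\bigl(2\pi\xi\cdot(z-z')\bigr),\qquad\lambda_\xi=\lambda_{-\xi}\asymp(1+|\xi|)^{-2\nu-d}.
$$
Periodic Matérn processes are the standard examples.

**A4.** The LMM is Gaussian and $\sigma_x\ge1$. The $\psi_j$ have smoothness $\nu$, with $\sum_\xi\lambda_\xi\le1/4$, $\nu\ne1$ and $4\nu+d\ne2$.

Define the *resolution*
$$
\delta=\sup\{|z-z'|:\rho_\star(z,z')\le\tau\}.
$$

**Theorem 3.** *Assume A4. For all $n,p$ and $1\le k\le n$,*
$$
\inf_{\mathcal N}\ \mathbb E\,\frac1k\sum_{i\in\mathcal N}|z_i-z_0|^2\asymp\delta^2+(k/n)^{2/d},
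$$
*where the infimum is over all rules that select $k$ indices from the data. The lower bound holds even if $z_1,\dots,z_n$ are revealed. The upper bound is attained by a uniformly random $k$-subset of $\mathcal N_{k'}$, where $k'=\max(k,\lceil n\delta^d\rceil)$, for $\sigma=\sigma_x$, suitable tuning constants, and a level $\ell_*$ depending only on $\nu$, $d$ and $\lambda$. Moreover $\delta\asymp\min(1,\delta_0)$, with $\delta_0$ as in Table 1.*

| Kernel | Order of $\rho_\star^2$ at distance $t$ | $\delta_0$ |
|---|---|---|
| $\nu>1$ | $\min\{t^2,\ t^2/\lambda\}$ | $\tau+\tau\lambda^{1/2}$ |
| $\nu<1$ and $4\nu+d>2$ | $\min\{t^{2\nu},\ t^2\lambda^{-\frac{2-2\nu}{2\nu+d}},\ t^2/\lambda\}$ | $\tau^{1/\nu}+\tau\lambda^{\frac{1-\nu}{2\nu+d}}+\tau\lambda^{1/2}$ |
| $d=1$ and $\nu<1/4$ | $\min\{t^{2\nu},\ t^{4\nu+1}/\lambda\}$ | $\tau^{1/\nu}+(\tau^2\lambda)^{\frac1{4\nu+1}}$ |

*Table 1. Resolution under A4, with $\tau=\sigma_x/\sqrt p$ and $\lambda=\sigma_x^2/n$.*

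For example, take Ornstein–Uhlenbeck covariates on the circle, so that $d=1$ and $\nu=1/2$, with a fixed noise level. Pairwise inner products resolve distances of order $p^{-1/2}$, and Theorem 2 gives $p^{-1}+(np)^{-1/3}$. The true resolution is $p^{-1}+p^{-1/2}n^{-1/4}$.

## 4 Interpretation and application of Theorems 1–3

### 4.1 The learning curve of the Gaussian Process Latent Variable model

**Theorem 4.** *Assume A4 and let $\sigma_y\ge0$.*

*(i) For $s\in(0,1]$, the minimax risk over $\mathcal G_s$ is of order*
$$
\min\{1,\ \varepsilon_{\rm obs}+\delta\}^{2s}. \tag{6}
$$

*(ii) If $g$ is an independent Gaussian process of smoothness $s\in(0,1)$, the Bayes risk is also of order (6).*

*(iii) In the setting of (ii), every prediction $\beta_0+\beta^\top\mathbf x_0$, with coefficients depending arbitrarily on the training data, has risk at least $c\min(1,\sigma_x^2/p)^{2s/(2\nu+d)}$.*

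*The rates in (i) and (ii) are attained in polynomial time.*

Thus hiding the locations leaves the rate unchanged exactly when $\delta=O(\varepsilon_{\rm obs})$.

Suppose that $g$ has the same law as the covariate functions, with $\nu<1$ and fixed positive noise levels. This is the problem of predicting one further feature. The Bayes risk is then of order
$$
n^{-2\nu/(2\nu+d)}+p^{-1},
$$
so about $n^{2\nu/(2\nu+d)}$ covariates are necessary and sufficient to match the rate with observed locations. By (iii), linear regression with any penalty needs $p$ of order at least $n$ to do so.

### 4.2 An unknown kernel on a given geometry

Fix $\bar\rho$ as in Proposition 1, and let $\mu$ be $d$-regular for $\bar\rho$, with $d>0$ not necessarily an integer. Define $\mathcal G_s$ using $\bar\rho$. Consider all LMMs with $\bar\rho/11\le\rho\le\bar\rho$ that satisfy A1 and A2, for fixed $\kappa\ge7$ and $\varsigma$.

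**Theorem 5.** *For $\sigma_x\ge1$, $\sigma_y\ge0$ and $s\in(0,1]$, the minimax risk over these models and over $\mathcal G_s$ is of order*
$$
\min\Bigl\{1,\ \varepsilon_{\rm obs}+\frac{\sigma_x}{\sqrt p}+\Bigl(\frac{\sigma_x^4}{np}\Bigr)^{1/(4+d)}\Bigr\}^{2s},
$$
*and it is attained in polynomial time.*

### 4.3 What is left open

We do not treat the critical cases $\nu=1$ and $(d,\nu)=(1,1/4)$, targets of smoothness above one, or lower bounds for vanishing covariate noise. We do not claim that the limit in Theorem 1 is efficiently attainable for every individual kernel. The targets in [8] belong to the reproducing kernel Hilbert space, a different class, so Theorems 4 and 5 do not subsume the rates proved there. Our tuning constants are chosen for the proofs, and we have not tested the procedure numerically.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Put $v=\phi(z)-\phi(z')$, $\hat\Lambda=n^{-1}\sum_{i=1}^n\phi(z_i)\otimes\phi(z_i)$ and $A=\hat\Lambda(\hat\Lambda+\lambda)^{-1}$.

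The training variables have the same law under $P_z$ and $P_{z'}$. Given these variables, Gaussian conditioning shows that the entries of $\mathbf x_0$ are independent normals. Denote their means by $m_j(z)$. Their common variance is
$$
w(z)=\sigma_x^2+f(z,z)-\langle\phi(z),A\phi(z)\rangle\ge\sigma_x^2,
$$
and $\mathbb E[(m_j(z)-m_j(z'))^2\mid z_1,\dots,z_n]=\langle v,Av\rangle$. Since $0\preceq A\preceq I$ and $\|\phi\|\le1$,
$$
|w(z)-w(z')|\le|f(z,z)-f(z',z')|+2\langle v,Av\rangle^{1/2}.
$$
The inequality $\log u\ge1-1/u$ gives
$$
\mathrm{KL}\bigl(N(m,w)\,\|\,N(m',w')\bigr)\le\frac{(m-m')^2}{2w'}+\frac{(w-w')^2}{2ww'}.
$$
As $\sigma_x\ge1$, each coordinate therefore contributes at most
$$
\tfrac92\,\sigma_x^{-2}\,\mathbb E\langle v,Av\rangle+\sigma_x^{-4}\bigl(f(z,z)-f(z',z')\bigr)^2.
$$
Finally, $\langle v,Av\rangle=\inf_u\{\|v-u\|^2+\langle u,\hat\Lambda u\rangle/\lambda\}$. With $\Lambda=\mathbb E\hat\Lambda$, it follows that
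$$
\mathbb E\langle v,Av\rangle\le\inf_u\{\|v-u\|^2+\langle u,\Lambda u\rangle/\lambda\}=\rho_\star(z,z')^2.\qquad\square
$$

Taking $u=0$ and $u=v$ in the last infimum also gives
$$
\rho_\star(z,z')^2\le\min\Bigl\{\rho(z,z')^2,\ \lambda^{-1}\|f(z,\cdot)-f(z',\cdot)\|_{L_2(\mu)}^2\Bigr\}. \tag{7}
$$

### A.2 Proof of Theorem 2

The proof uses Lemmas 1 and 2, which follow it. Condition on $z_0=z$, and write $V=V_z$ and $n_\ell=nV(r_\ell)$. Put
$$
c_1=2^{-9D-1},\qquad c_0=2^{-5D-3}c_1,\qquad\Gamma=D+2\alpha+2.
$$
Choose any $\gamma\le2^{-12}c_0$, then $R\ge12000/\gamma$, an odd $b\ge4\Gamma$, and $L$ sufficiently large. If the procedure stops early, regard all later sets $I_\ell$ as empty.

**Step 1: bookkeeping.** Put $\theta_\ell=\theta=1/32$. (In A.4 we shall use a non-increasing sequence with $\theta_\ell\ge\theta>0$.) An index $i\in I_\ell$ is *misjudged at step $\ell$* if it is kept although $\rho_i>r_{\ell+1}$, or dropped although $\rho_i\le\theta_\ell r_\ell$. For $\ell\ge1$, an index not misjudged before step $\ell$ satisfies
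$$
\rho_i\le\theta_{\ell-1}r_{\ell-1}\ \Longrightarrow\ i\in I_\ell\ \Longrightarrow\ \rho_i\le r_\ell. \tag{8}
$$
Let $F_\ell$ be the number of indices first misjudged at step $\ell$. All of them have $\rho_i\le r_\ell$.

Let $\mathcal S_\ell$ be the event that:

- $B(z,32r_\ell)$ contains at most $2^{5D+1}n_\ell$ training locations;
- every ball $B(z',2^{-7}r_\ell)$ with $z'\in B(z,r_\ell)$ contains at least $c_1n_\ell$;
- $B(z,\theta r_\ell)$ contains at least $2k$.

By A3, $B(z,r_\ell)$ has a $2^{-8}r_\ell$-net of size at most $2^{11D}$, and the ball of radius $2^{-8}r_\ell$ around each net point has mass at least $2c_1V(r_\ell)$. For $r_\ell\ge h$ we also have $nV(\theta r_\ell)\ge(\theta/2)^Dn_\ell\ge4k$. Chernoff's inequality then gives $\mathbb P(\mathcal S_\ell^c)\le Ce^{-cn_\ell}$.

Let $T$ be the first $\ell\ge0$ for which $r_\ell<2h$, or $\mathcal S_\ell$ fails, or $F_\ell>k(h/r_\ell)^{\alpha+1}$. On $\{T\ge\ell\}$, summing a geometric series shows that the set $\mathcal M_\ell$ of indices misjudged before step $\ell$ satisfies
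$$
|\mathcal M_\ell|\le k,\qquad\sum_{i\in\mathcal M_\ell}\rho_i^2\le kh^2,\qquad\sum_{i\in\mathcal M_\ell}\rho_i^\alpha\le kh^\alpha. \tag{9}
$$

**Step 2: the probability of a mistake.** We claim that, for every $i$ and every $\ell$ with $r_\ell\ge2h$,
$$
\mathbb P\bigl(T\ge\ell,\ \mathcal S_\ell,\ i\text{ is first misjudged at step }\ell\bigr)\le CV(r_\ell)(h/r_\ell)^\Gamma. \tag{10}
$$
We use (4) only through its consequence
$$
\frac{\sigma^2}{r_\ell^2}+\frac{\sigma^4}{n_\ell r_\ell^4}\le Cp\,(h/r_\ell)^2. \tag{11}
$$

Condition on the locations and the earlier steps, and work on $\{T\ge\ell\}\cap\mathcal S_\ell$. Take $i\in I_\ell\setminus\mathcal M_\ell$ and $J=I_{\ell-5}\setminus\{i\}$. By (8), apart from $i$ and members of $\mathcal M_\ell$, the set $J$ contains every index $l$ with $\rho_l\le2r_\ell$ and none with $\rho_l>32r_\ell$. This is also true when $\ell\le5$.

Since $n_\ell\ge Lk$, each of the balls $B(z_i,2^{-7}r_\ell)$ and $B(z,2^{-7}r_\ell)$ contains at least $c_1n_\ell-k-1\ge c_1n_\ell/2$ locations indexed by $J$. Using (9), we also have
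$$
\max(k,R+2)\le c_1n_\ell/2\le m_\ell\le2^{5D+2}n_\ell,\qquad\sum_{l\in J}\rho_l^2\le1025\,m_\ell r_\ell^2. \tag{12}
$$
So the hypotheses of Lemma 2 hold, and (11) gives $Q_\ell\le Cp(h/r_\ell)^2$.

If the procedure stops because $Q_\ell$ is too large, then $h/r_\ell\ge c$, and the conditional probability of a mistake is trivially at most $C(h/r_\ell)^\Gamma$. Otherwise
$$
(Q_\ell/q)^{1/2}\le(Q_\ell/p)^{1/4}\le C(h/r_\ell)^{1/2}.
$$
If the median $\tilde\rho_i$ satisfies the inequalities of Lemma 2, then $i$ is not misjudged. A mistake therefore requires at least $b/2$ blocks to violate them. Applying Lemma 2 to the blocks in turn bounds this conditional probability by $C(h/r_\ell)^{b/4}$. Since $\mathbb P(\rho_i\le r_\ell)=V(r_\ell)$, this proves (10).

**Step 3: conclusion.** By (10), Markov's inequality and $n_\ell\le nV(h)(2r_\ell/h)^D$,
$$
\mathbb P(T=\ell)\le Ce^{-cn_\ell}+C\,\frac{nV(h)}k(h/r_\ell)^{\alpha+1}\qquad\text{whenever }r_\ell\ge2h.
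$$
If $T\ge1$, then $\mathcal S_{T-1}$, (8) and (9) give $|I_T|\ge k$. This also holds if $T=0$. Hence $\mathcal N_k\subseteq I_T$, and
$$
\frac1k\sum_{i\in\mathcal N_k}\rho_i^\alpha\le r_T^\alpha+h^\alpha.
$$
Now $\mathbb E r_T^\alpha\le(2h)^\alpha+\sum_{r_\ell\ge2h}r_\ell^\alpha\,\mathbb P(T=\ell)$. The polynomial terms form a geometric series. The exponential terms satisfy
$$
r_\ell^\alpha e^{-cn_\ell}\le C\int_{r_\ell/2}^{r_\ell}r^{\alpha-1}e^{-cnV(r)}\,\mathrm dr.
$$
This gives (5). $\square$

**A single block.** In the next two lemmas we condition on all locations, on the set of coordinates already used, and on all variables belonging to those coordinates. The index $i$, the set $J$ and the scale $r\le1$ are then fixed. The block $S$ is a uniform $q$-subset of the set $\mathcal U$ of unused coordinates, whose variables retain their original law.

Let $\phi'$ be a feature map of the kernel $|\mathcal U|^{-1}\sum_{j\in\mathcal U}\mathbb E[\psi_j(z)\psi_j(z')]$. At most $p/(4\kappa)$ coordinates have been used. By Cauchy–Schwarz and A2, they contribute at most half of $\rho^2$. Hence
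$$
\tfrac12\rho(z,z')^2\le\|\phi'(z)-\phi'(z')\|^2\le\tfrac43\rho(z,z')^2. \tag{13}
$$
Let $\boldsymbol\Phi$ have rows $\phi'(z_l)$, $l\in J$, centred by their mean. Define
$$
\mathbf K=\boldsymbol\Phi\boldsymbol\Phi^\top,\qquad v=\phi'(z_i)-\phi'(z_0),\qquad a=\boldsymbol\Phi v,\qquad\eta=\gamma mr^2,
$$
$$
\mathbf P=\sum_{t\le R}\hat u_t\hat u_t^\top,\qquad\hat{\mathbf K}=\sum_{t\le R}(\hat\mu_t-\hat\mu_{R+1})\hat u_t\hat u_t^\top,\qquad\mathbf W=\mathbf P(\hat{\mathbf K}+\eta)^{-1}.
$$
All $m\times m$ matrices act on $\mathbf 1^\perp$. Then $\hat\rho^{\,2}=\hat a^\top\mathbf W\hat a$. Finally, put
$$
\omega^2=\frac1q\Bigl(\frac{\sigma^2}{r^2}+\frac{\sigma^4}{mr^4}\Bigr).
$$

**Lemma 1.** *Suppose that $\rho_i\le r$ and $\sum_{l\in J}\rho_l^2\le1025\,mr^2$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C\omega$ on which*
$$
\|\hat{\mathbf K}-\mathbf K\|\le\eta/4,\qquad\|(\mathbf I-\mathbf P)\boldsymbol\Phi\|^2\le\eta/4,
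$$
*and such that*
$$
\mathbb E\bigl[\,|\hat\rho-(a^\top\mathbf Wa)^{1/2}|^2\,\mathbf 1_{\mathcal E}\bigr]\le Cr^2\omega^2.
$$

*Proof.* Let $Z_j$, $j\in\mathcal U$, be independent Hilbert-valued variables. Their average over $S$ has variance at most
$$
\frac1{q|\mathcal U|}\sum_{j\in\mathcal U}\mathbb E\|Z_j\|^2. \tag{14}
$$
This follows by conditioning on $S$ and using the variance formula for sampling without replacement.

Write $\mathbf Y=\boldsymbol\Psi+\sigma_x\Pi\mathbf E$, where $\Pi$ is the centring matrix, $\mathbf E$ is the $m\times q$ noise matrix, and $\boldsymbol\Psi$ has columns $\Psi_j$. Then $\mathbf G=\mathbf K+\sigma_x^2\mathbf I+\boldsymbol\Delta$, where
$$
\boldsymbol\Delta=(q^{-1}\boldsymbol\Psi\boldsymbol\Psi^\top-\mathbf K)+\frac{\sigma_x}q(\boldsymbol\Psi\mathbf E^\top\Pi+\Pi\mathbf E\boldsymbol\Psi^\top)+\sigma_x^2\,\Pi(q^{-1}\mathbf E\mathbf E^\top-\mathbf I)\Pi.
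$$

We have $\|\Psi_j\|^2\le\sum_{l\in J}(\psi_j(z_l)-\psi_j(z_0))^2$. By Minkowski's inequality and A2, the average of $\mathbb E\|\Psi_j\|^4$ over $\mathcal U$ is at most $C(mr^2)^2$. By (14), the first term of $\boldsymbol\Delta$ has expected Frobenius norm at most $Cmr^2/\sqrt q$.

For the second term, $\mathbb E\|\boldsymbol\Psi\mathbf E^\top\|_F^2=mq\operatorname{tr}\mathbf K$, and (13) gives $\operatorname{tr}\mathbf K\le\frac43\cdot1025\,mr^2$.

For the third term we use [19, Theorem 1.1]. If $\mathbf A$ is a $q\times m_2$ matrix of independent centred entries with $(4+\varsigma)$-th moments at most $\kappa$, and $\mathbf B$ is a fixed $m_1\times q$ matrix, then
$$
\mathbb E\|\mathbf B\mathbf A\|\le C\|\mathbf B\|(\sqrt{m_1}+\sqrt{m_2}).
$$
The off-diagonal part of $\mathbf E\mathbf E^\top$ is four times the average, over a uniformly random set $\mathcal I$ of rows, of its $\mathcal I\times\mathcal I^c$ block. Condition on the rows in $\mathcal I$ and apply the quoted bound, then apply it again with $\mathbf B=\mathbf I$. This bounds the expected norm of the off-diagonal part by $C\sqrt m(\sqrt m+\sqrt q)$. The diagonal of $\mathbf E\mathbf E^\top-q\mathbf I$ has expected Frobenius norm at most $C\sqrt{mq}$.

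Since $\sigma\ge1\ge r$, these estimates give, when $\omega\le1$,
$$
\mathbb E\|\boldsymbol\Delta\|\le C\Bigl(\frac{mr^2}{\sqrt q}+\frac{\sigma mr}{\sqrt q}+\sigma^2\sqrt{\frac mq}+\frac{\sigma^2m}q\Bigr)\le Cmr^2\omega.
$$
So $\mathcal E=\{\|\boldsymbol\Delta\|\le\eta/16\}$ has the stated probability. For $\omega>1$ that statement is trivial.

By Weyl's inequality, the eigenvalues of $\mathbf K+\boldsymbol\Delta-\hat{\mathbf K}$ lie between $-\|\boldsymbol\Delta\|$ and $\operatorname{tr}\mathbf K/R+\|\boldsymbol\Delta\|$. Our choice of $R$ gives $\operatorname{tr}\mathbf K/R\le\eta/8$, so $\|\hat{\mathbf K}-\mathbf K\|\le\eta/4$ on $\mathcal E$. The bound on $(\mathbf I-\mathbf P)\boldsymbol\Phi$ follows because $(\mathbf I-\mathbf P)\hat{\mathbf K}=0$.

Next let $\mathbf w$ and $\mathbf e$ be the restrictions to $S$ of $\boldsymbol\psi(z_i)-\boldsymbol\psi(z_0)$ and $\mathbf e_i-\mathbf e_0$. Then
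$$
\hat a-a=(q^{-1}\boldsymbol\Psi\mathbf w-a)+q^{-1}\sigma_x\Pi\mathbf E\mathbf w+q^{-1}\sigma_x\mathbf Y\mathbf e.
$$
By (14) and Cauchy–Schwarz, the first term has mean square at most $Cmr^4/q$. The second has mean square at most $C\sigma^2mr^2/q$. Because $i\notin J$, the vector $\mathbf e$ is centred with covariance $2\mathbf I$ given $S$ and $\mathbf Y$. After projection by $\mathbf P$, the third term therefore has conditional mean square $2\sigma_x^2\operatorname{tr}(\mathbf P\mathbf G)/q$. On $\mathcal E$ this is at most $CR\sigma^2(mr^2+\sigma^2)/q$. Hence
$$
\mathbb E\bigl[\|\mathbf P(\hat a-a)\|^2\,\mathbf 1_{\mathcal E}\bigr]\le Cmr^4\omega^2.
$$
The last claim follows from $|\hat\rho-(a^\top\mathbf Wa)^{1/2}|^2\le\eta^{-1}\|\mathbf P(\hat a-a)\|^2$. $\square$

**Lemma 2.** *Suppose in addition that each of $B(z_i,2^{-7}r)$ and $B(z_0,2^{-7}r)$ contains at least $c_0m$ locations indexed by $J$. Then, with probability at least $1-C\omega$,*
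$$
\rho_i/2-r/16\le\hat\rho\le2\rho_i+r/16.
$$

*Proof.* The ridge regression identity states that
$$
\|v\|^2-a^\top(\mathbf K+\eta)^{-1}a=\min_u\{\|v-\boldsymbol\Phi^\top u\|^2+\eta\|u\|^2\}.
$$
Take $u$ to be the difference of the uniform probability vectors on the indices in the two balls. By (13), the minimum is at most
$$
\tfrac43(2^{-6}r)^2+2\gamma r^2/c_0\le2^{-10}r^2.
$$
On $\mathcal E$ we have $\frac34(\mathbf K+\eta)\preceq\hat{\mathbf K}+\eta\preceq\frac54(\mathbf K+\eta)$. Also $\mathbf W=(\hat{\mathbf K}+\eta)^{-1}-\eta^{-1}(\mathbf I-\mathbf P)$. Therefore
$$
\tfrac43\|v\|^2\ge a^\top\mathbf Wa\ge\tfrac45\bigl(\|v\|^2-2^{-10}r^2\bigr)-\tfrac14\|v\|^2\ge\tfrac12\|v\|^2-2^{-10}r^2.
$$
By (13), $\rho_i/2-r/32\le(a^\top\mathbf Wa)^{1/2}\le2\rho_i$. Lemma 1 and Markov's inequality show that $\hat\rho$ is within $r/32$ of this quantity with the required probability. $\square$

### A.3 Proof of Proposition 1

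Translate $\bar\phi$ so that $\bar\phi(o_1)=0$. With $\chi(u)=\min\{1,(2-u)_+\}$, define
$$
\varphi_a(z)=\chi\bigl(\bar\rho(z,o_a)/r\bigr)\bigl(\bar\phi(z)-\bar\phi(o_a)\bigr),\qquad\varphi_0=\bar\phi-\sum_{a=1}^N\varphi_a.
$$
Take the Gaussian LMM with feature map $\phi=\frac16(\varphi_0,\varphi_1,\dots,\varphi_N)$, in an orthogonal sum of Hilbert spaces.

For $a\ge1$, the map $\varphi_a$ is $2$-Lipschitz for $\bar\rho$, has norm at most $r$, and vanishes outside $\bar B(o_a,2r)$. These balls are disjoint, so at most two of these maps differ between any two points. Hence
$$
\bar\rho^{\,2}/3\le36\rho^2\le(25+8)\bar\rho^{\,2},
$$
which gives $\bar\rho/11\le\rho\le\bar\rho$. Also $\phi(o_1)=0$, so $f(z,z)\le1$.

On $\bar B(o_a,r)$ only the component $\varphi_a$ varies. For $z,z'$ in this ball, $\rho(z,z')\le r/3$ and $|f(z,z)-f(z',z')|\le r^2/36$. The function $f(z,\cdot)-f(z',\cdot)$ is bounded by $r^2/18$ and vanishes outside $\bar B(o_a,2r)$. The claim now follows from Theorem 1 and (7). $\square$

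### A.4 Proof of Theorem 3

**The two metrics.** For $N\ge1$ and $t\in\mathcal Z$, the formula for the Dirichlet kernel gives
$$
\sum_{|\xi|\le N}\sin^2(\pi\xi\cdot t)\asymp N^d\min\{1,N^2|t|^2\}. \tag{15}
$$
We have $\rho_\star(0,t)^2=4\sum_\xi\lambda_\xi^2(\lambda_\xi+\lambda)^{-1}\sin^2(\pi\xi\cdot t)$. By (15), this lies between constant multiples of the maximum and of the sum, over $N=1,2,4,\dots$, of
$$
N^{-2\nu}\min\{1,N^{-2\nu-d}/\lambda\}\min\{1,N^2|t|^2\}.
$$
This expression is a piecewise power of $N$ with at most three pieces. Its exponents belong to $\{2-2\nu,\ 2-4\nu-d,\ -2\nu,\ -4\nu-d\}$. None is zero, so the sum is comparable to the maximum. Evaluating at $N=1$ and at the breakpoints gives Table 1, and hence $\delta\asymp\min(1,\delta_0)$.

Omitting the middle factor gives $\rho(0,t)\asymp|t|^{\bar\nu}$, where $\bar\nu=\min(\nu,1)$. Thus A1–A3 hold, with $V_z(r)\asymp r^{d/\bar\nu}$ for $r\le1$.

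**Lower bound.** We use the inequality $\int\min(\mathrm dP,\mathrm dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [18, Lemma 2.6]. It implies that any estimator $\hat u$ with values in a metric space satisfies
$$
\mathbb E_P\operatorname{dist}(\hat u,u)^2+\mathbb E_{P'}\operatorname{dist}(\hat u,u')^2\ge\tfrac14\operatorname{dist}(u,u')^2e^{-\mathrm{KL}(P\|P')}. \tag{16}
$$
Choose $t$ with $|t|=\delta$ and $\rho_\star(0,t)\le\tau$. By Theorem 1, $\mathrm{KL}(P_z\|P_{z+t})\le5$ for every $z$. Apply (16) with $\hat u=z_i$ for a uniformly chosen $i\in\mathcal N$, and integrate over $z$. This gives the lower bound $c\delta^2$.

For small $c$, the expected number of training locations within $c(k/n)^{1/d}$ of $z_0$ is at most $k/2$. This gives the other term.

**Upper bound: set-up.** Random subsampling preserves the expected average, so we may assume that $k=k'$. Put
$$
\varepsilon=C'(k/n)^{1/d},\qquad h=\varepsilon^{\bar\nu},\qquad\alpha=2/\bar\nu,
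$$
with $C'$ large. We may assume that $\varepsilon$ is below a small constant, since otherwise there is nothing to prove. Then $\varepsilon\ge\delta_0$, $Lk\le nV(h)\le Ck$ and $p\ge8\kappa b$. The right side of (5) is at most $C\varepsilon^2$, so it suffices to prove (5).

If $4\nu+d<2$, then (4) holds by Table 1, and Theorem 2 applies with $\ell_*=\infty$.

Assume from now on that $4\nu+d>2$. If $\nu>1$ or $\lambda\ge1$, take $\ell_*=0$. Otherwise let $\ell_*$ be the largest $\ell$ with $r_\ell\ge\lambda^{\nu/(2\nu+d)}$. Write
$$
t_\ell=r_\ell^{1/\bar\nu},\qquad H=t_{\ell_*},\qquad r=r_{\ell_*}=H^\nu,\qquad n_*=nH^d.
$$
For $\ell<\ell_*$ we have $n_\ell r_\ell^2\ge c\sigma_x^2$ and $h\ge\tau$. So (11), and hence (10), holds for these steps.

For the analysis only, represent the final sort by further sets
$$
I_{\ell+1}=\{i\in I_\ell:\tilde\rho_i\le c_2\,r\,t_\ell/H\},\qquad\ell\ge\ell_*,
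$$
where $\tilde\rho_i$ is the median from step $\ell_*$. For these steps put $\theta_\ell=\theta\le1/32$. It remains true that $|I_\ell|\ge k$ implies $\mathcal N_k\subseteq I_\ell$. Steps 1 and 3 of A.2 therefore apply unchanged, and it remains to prove (10) for $\ell\ge\ell_*$ with $r_\ell\ge2h$.

The constants will be chosen in the order $M,\gamma,R,c_2,\theta,L,C'$, where $M$ is the frequency cut-off in Lemma 3 below.

**Upper bound: the signal.** The event in (10) is contained in $\{T\ge\ell_*\}\cap\mathcal S_{\ell_*}\cap\{\rho_i\le r_\ell\}$, which is determined before the final blocks are drawn. Work on this event, with $i\in I_{\ell_*}$. The derivation of (12) did not use (11), so Lemma 1 applies at step $\ell_*$, and $m\asymp n_*$. Also, $J$ contains all but at most $k$ of the indices $l\ne i$ with $z_l\in B(z,2r)$.

The $\psi_j$ are identically distributed, so we may take $\phi'=\phi$. Put $U=r^2t_\ell/H$, and decompose $v=v_1+v_2$ as in Lemma 3 with $z'=z_i$.

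Suppose first that $r_{\ell+1}<\rho_i\le r_\ell$, so that $|z_i-z|\asymp t_\ell$. By Lemma 3(c), $\sup a_2^2\le C(H/t_\ell)^dU^2$. Given $z_i$, the other locations are i.i.d. By Lemma 3(b) and Chernoff's inequality, outside an event of conditional probability $e^{-cnt_\ell^d}$,
$$
\|\boldsymbol\Phi v_2\|^2\le\sum_{l\ne i}a_2(z_l)^2\le CM^{2-4\nu-d}\,n_*U^2. \tag{17}
$$

By Lemma 3(a), the oscillation of $a_1$ on $B(z,2r)$ is at most $CMU$. Centre $a_1$ by its mean on this ball. Apply Bernstein's inequality to the number of locations in the ball, and to the sums of $a_1$ and $a_1^2$ over them. With Lemma 3(d), this shows that
$$
\inf_{u\in\mathbb R}\ \sum_{l\ne i:\ z_l\in B(z,2r)}(a_1(z_l)-u)^2\ge cn_*U^2 \tag{18}
$$
outside an event of conditional probability $Ce^{-cn_*}$. The constants displayed in (17) and (18) do not depend on $M$, although those in the probabilities do.

Deleting $k$ indices lowers the left side of (18) by at most $CkM^2U^2$, and $k\le Cn_*/L$. For large $L$ we obtain $\|\boldsymbol\Phi v_1\|^2\ge cn_*U^2$. On the event $\mathcal E$ of Lemma 1,
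$$
\|(\mathbf I-\mathbf P)\boldsymbol\Phi v_1\|^2\le\eta\|v_1\|^2/4\le C\gamma M^2n_*U^2.
$$
Choose $M$ large and then $\gamma$ small. Then
$$
\|\mathbf Pa\|\ge\|\boldsymbol\Phi v_1\|-\|(\mathbf I-\mathbf P)\boldsymbol\Phi v_1\|-\|\boldsymbol\Phi v_2\|\ge c\sqrt{n_*}\,U.
$$
Since $\|\hat{\mathbf K}\|+\eta\le Cn_*r^2$ on $\mathcal E$, we can fix $c_2$ so that
$$
(a^\top\mathbf Wa)^{1/2}\ge2c_2U/r. \tag{19}
$$

Suppose next that $\rho_i\le\theta r_\ell$, so that $|z_i-z|\le C\theta t_\ell$. Apply the argument for (17) with $\theta t_\ell$ in place of $t_\ell$, and use $\|\boldsymbol\Phi v_1\|^2\le\operatorname{tr}\mathbf K\,\|v_1\|^2$. Outside an event of conditional probability $e^{-cn(\theta t_\ell)^d}$, this gives $\|a\|\le CM\theta\sqrt{n_*}\,U$. For small $\theta$, therefore,
$$
(a^\top\mathbf Wa)^{1/2}\le\|a\|/\sqrt\eta\le c_2U/(2r). \tag{20}
$$
All the exceptional probabilities above are at most $C(h/r_\ell)^\Gamma$, because $n_*\ge nt_\ell^d\ge r_\ell/h$.

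**Upper bound: the noise.** At the final step $q\asymp p$. By the choice of $H$,
$$
\omega H\le C\tau H^{1-\nu}\bigl(1+\lambda H^{-2\nu-d}\bigr)^{1/2}\le C\delta_0\le C\varepsilon.
$$
The threshold defining $I_{\ell+1}$ is $c_2U/r$. By (19) and (20), a block can put $\hat\rho$ on the wrong side of it only if $\mathcal E$ fails or
$$
|\hat\rho-(a^\top\mathbf Wa)^{1/2}|\ge c_2U/(2r).
$$
By Lemma 1, this has conditional probability at most
$$
C\omega+C(\omega H/t_\ell)^2\le C\varepsilon/t_\ell\le Ch/r_\ell.
$$
The median is therefore on the wrong side with probability at most $C(h/r_\ell)^{b/2}$. This proves (10), and hence the theorem. $\square$

**Lemma 3.** *Assume A4 and $4\nu+d>2$. Let $H\in(0,1]$, with $H=1$ if $\nu>1$, and put $r=H^\nu$. Let $\rho(z,z')\le r$, $t=|z'-z|$ and $M\ge1$. Split $\phi(z')-\phi(z)=v_1+v_2$, where $v_1$ carries the frequencies $|\xi|\le M/H$, and put $a_j=\langle v_j,\phi(\cdot)\rangle$. Then, with constants independent of $M$ and $H$:*

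*(a) $\|v_1\|\le CMrt/H$;*

*(b) $\int a_2^2\,\mathrm d\mu\le CM^{2-4\nu-d}H^d(r^2t/H)^2$;*

*(c) $\sup|a_2|\le Cr^2(t/H)^{(1-d/2)_+}$;*

*(d) $\inf_{u\in\mathbb R}\int_{B(z,2r)}(a_1-u)^2\,\mathrm d\mu\ge cH^d(r^2t/H)^2$.*

*Proof.* Put $s_\xi=2|\sin(\pi\xi\cdot(z'-z))|\le C\min(1,t|\xi|)$. Then $\|v_1\|^2=\sum_{|\xi|\le M/H}\lambda_\xi s_\xi^2$, which gives (a).

The Fourier coefficients of $a_2$ have modulus $\lambda_\xi s_\xi$ for $|\xi|>M/H$ and vanish otherwise. Parseval's identity gives (b). For (c), sum these moduli using $s_\xi\le C(t|\xi|)^{(1-d/2)_+}$, and note that $(1-d/2)_+<2\nu$.

For (d), fix a smooth even function $\beta$, supported in the unit ball, whose Fourier transform satisfies $\hat\beta\ge0$ and $\hat\beta(0)>0$. With $H'=c'H$ for a small constant $c'$, put
$$
\varphi(w)=\beta\bigl((w-z')/H'\bigr)-\beta\bigl((w-z)/H'\bigr).
$$
This function has mean zero, is supported in $B(z,2r)$, and satisfies $\|\varphi\|_{L_2(\mu)}\le CH^{d/2}t/H$. Moreover,
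$$
\int\varphi\,a_1\,\mathrm d\mu=\sum_{|\xi|\le M/H}\lambda_\xi\,(H')^d\,\hat\beta(H'\xi)\,s_\xi^2\ge cH^dr^2(t/H)^2.
$$
Here we kept only the terms with $|\xi|\le1/H$, and used (15) and $t\le CH$. Cauchy–Schwarz gives (d). $\square$

### A.5 Proofs of Theorems 4 and 5

In each theorem, let $\varepsilon$ denote the sum inside the minimum.

**Upper bounds.** If $\varepsilon$ exceeds a small constant, predict $0$. Otherwise average the responses over $\mathcal N_k$, with $k=\lceil n\varepsilon^d\rceil$.

The mean squared distance of the selected points from $z_0$ is at most $C\varepsilon^2$. For Theorem 4 this is Theorem 3. For Theorem 5 it is Theorem 2 with $\alpha=2$ and $h$ a large multiple of $\varepsilon$, since $V_z(r)\asymp r^d$ uniformly over the models considered. Also $\sigma_y^2/k\le\varepsilon^{2s}$, so (2) gives the result.

In Theorem 4(ii), $g$ is independent of $\mathcal N_k$ and of the locations, and $\mathbb E|g(z)-g(z')|^2\asymp|z-z'|^{2s}$. So (2) holds up to a constant, and the same argument applies.

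**Minimax lower bounds.** Let $\operatorname{dist}$ be the metric defining $\mathcal G_s$, and put $r=c\min(1,\varepsilon)$ with $c$ small. Take a maximal set $o_1,\dots,o_N$ with pairwise distances greater than $4r$, and let $B_a$ be the ball of radius $r$ around $o_a$. By $d$-regularity, $N\asymp r^{-d}$, and these balls have total mass bounded below. We distinguish cases according to the largest term of $\varepsilon$.

*The largest term is one of the two terms of $\varepsilon_{\rm obs}$.* This is the classical case. Reveal all locations, and consider
$$
g_{\mathbf u}=\sum_{a=1}^Nu_a\bigl(r-\operatorname{dist}(\cdot,o_a)\bigr)_+^s\in\mathcal G_s,\qquad\mathbf u\in\{0,1\}^N.
$$
Changing one entry of $\mathbf u$ changes $g_{\mathbf u}$ on $B_a$ only, by at least $cr^{d+2s}$ in squared $L_2(\mu)$ norm. If $n^{-1/d}$ is the largest term, $B_a$ contains no training location with probability at least $1/2$. Otherwise the Kullback–Leibler divergence between the two laws is at most $Cnr^{d+2s}/\sigma_y^2\le C$. In both cases, applying the two-point bound on each ball and summing gives risk at least $cNr^{d+2s}\asymp r^{2s}$.

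*The largest term is one of the others.* Then $\mathrm{KL}(P_z\|P_{z'})\le C$ whenever $z,z'$ lie in the same ball $B_a$. For Theorem 4 this follows from Theorem 1 and Table 1. For Theorem 5 it holds in the model of Proposition 1, because $nr^d\ge c$.

Take $g=\min_a\operatorname{dist}(\cdot,o_a)^s\in\mathcal G_s$. By $d$-regularity there is $c'>0$ such that at least half the mass of $B_a$ lies farther than $c'r$ from $o_a$, while a constant fraction lies within $c'r/2$. So the variance of $g$ on $B_a$ is at least $cr^{2s}$. Apply (16) with $u=g(z)$ and $u'=g(z')$, average over independent $z,z'$ in $B_a$, and sum over $a$. The risk is at least $cr^{2s}$.

**Bayes lower bound.** Take $t$ as in the lower bound of A.4. Apply (16) to $P_z$ and $P_{z+t}$ conditionally on $g$, and average over $g$ and $z$. This gives the lower bound $c\delta^{2s}$.

Let $\lambda^g_\xi$ be the covariance eigenvalues of $g$. With all locations revealed, the Bayes risk is at least the sum of all but the $n$ largest of them [14], which is of order $n^{-2s/d}$. For $\sigma_y>0$ it is also at least $\sum_\xi\lambda^g_\xi/(1+n\lambda^g_\xi/\sigma_y^2)$ [15], which is of order $\min(1,\sigma_y^2/n)^{2s/(2s+d)}$.

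**Linear predictors.** Given $\boldsymbol\psi$, $g$ and the training data, the risk of $\beta_0+\beta^\top\mathbf x_0$ is
$$
\Bigl\|g-\beta_0-\sum_j\beta_j\psi_j\Bigr\|_{L_2(\mu)}^2+\sigma_x^2\|\beta\|^2.
$$
Let a superscript $\circ$ denote removal of the mean over $\mathcal Z$. The minimum of this expression over all coefficients is $\langle g^\circ,A^{-1}g^\circ\rangle$, where
$$
A=I+\sigma_x^{-2}\sum_j\psi_j^\circ\otimes\psi_j^\circ.
$$
Average over $g$ in the real Fourier basis $(u_\xi)$. Then use $\langle u_\xi,A^{-1}u_\xi\rangle\ge1/\langle u_\xi,Au_\xi\rangle$ and Jensen's inequality. The risk is at least
$$
\sum_{\xi\ne0}\frac{\lambda_\xi^g}{1+p\lambda_\xi/\sigma_x^2}\ge c\min(1,\sigma_x^2/p)^{2s/(2\nu+d)}.\qquad\square
$$
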